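# Learning to Regulate Unstable Linear Systems from Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear quadratic regulator can be learned from nonlinear observations, such as images, when the learner has a class $\mathcal F$ that contains a decoder for the latent state. The existing guarantee, due to Mhammedi et al. (2020), assumes an open-loop stable system and Gaussian noise, and leaves the removal of these assumptions open. We remove both. For any controllable system, a number of training trajectories polynomial in the system parameters, $\log|\mathcal F|$ and $1/\epsilon$ yields one policy whose expected average cost is at most $\epsilon$ above that of the optimal regulator, at every horizon. The policy uses no resets and no cost feedback, and the expectation includes the rare runs in which decoding fails. It recovers from these failures with large random inputs, which carry any state to a distribution on which an inverse model is accurate. We also show that the growth condition on $\mathcal F$ in the original model cannot be dropped: without it, even a known unstable system can require exponentially many samples.

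## 1 Introduction

Learning to control a linear system is well understood when the state is measured directly. Much less is known when the controller sees a rich observation, such as a camera frame, from which the state must be decoded. Mhammedi et al. (2020) formalized this problem as the linear quadratic regulator with rich observations (RichLQR). Given a class $\mathcal F$ containing the true decoder, their algorithm finds an $\epsilon$-optimal policy for horizon $T$ from order $(d+l)^{16}T^4\log|\mathcal F|/\epsilon^6$ trajectories, where $d$ and $l$ are the state and input dimensions. The result needs Gaussian noise and a system that is stable without control. They single out both restrictions for future work.

Stability excludes the systems for which feedback matters most. Think of balancing a pole from video. A learned decoder is accurate only on average over its training distribution. Sooner or later it errs, the pole tilts into an unfamiliar position, and the decoder may be wrong from then on. In an unstable linear model, the cost of such a run grows exponentially with time. A failure probability of $1/n$, which is about what $n$ samples can certify, is therefore far too large. Can polynomially many samples still produce a policy with small expected cost?

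We show that they can, with the original objective and the original assumptions on $\mathcal F$. Our policy follows a learned feedback law most of the time. When the state becomes large, it applies a still larger random input. The resulting state is essentially a sample from a distribution that can be produced during training, wherever the system was before. An inverse model trained on this distribution reads off the state, and the policy cancels it. The number of training trajectories does not depend on the horizon, so the guarantee also covers the long-run average cost.

The policy needs a rough estimate of the size of the state, which it obtains from the growth condition of the RichLQR model. We prove that this condition is essential. Without it, a trajectory can diverge while looking normal, and learning takes exponentially many samples.

Section 2 reviews earlier work. Section 3 describes the model and states the results informally. Section 4 gives the algorithm and the formal theorems, whose proofs are in Appendix A.

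## 2 Related Work

**Control from Rich Observations.** The closest work is Mhammedi et al. (2020). We use their model and their idea of following the learned policy up to some time and then switching to random inputs. Obtaining a decoder by predicting several steps of random inputs from observations is due to them and to Frandsen and Ge (2020). Dean et al. (2020) and Dean and Recht (2021) analyze perception maps trained with access to state measurements. They rely on uniform error bounds, whose nonparametric cost is exponential in the dimension. Tian et al. (2023, 2026) use costs to learn state representations when the observations are linear. We know of no earlier polynomial guarantee on expected cost for unstable systems with a general decoder class.

**Learning to Stabilize.** With linear observations, unknown systems can be stabilized using resets (Perdomo et al., 2021) or along one trajectory (Chen and Hazan, 2021; Hu et al., 2022). Chen and Hazan identify the system with inputs that dominate the noise, as we do. They also show that the cost of learning on one trajectory can be exponential in the dimension. In RichLQR, training is measured by the number of trajectories and its cost is not charged. At the largest scales, our policy tries candidate controllers in turn, as in classical switching control (Mårtensson, 1985; Fu and Barmish, 1986).

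**Self-Correction and On-Policy Regression.** Answering a worst-case query through random queries to an average-case predictor is the principle of self-correcting programs (Blum et al., 1993). Here each query takes time, during which the unknown state keeps growing. To learn the ordinary feedback law, we combine one-point gradient estimates (Flaxman et al., 2005) with no-regret training on the learner's own trajectories (Ross et al., 2011).

## 3 The Model and Main Results

### 3.1 LQR with Rich Observations

The latent state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^l$, observation $y_t$ and cost $c_t$ obey
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t),\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .
$$
The disturbances $w_t$ are i.i.d., have mean zero, and are independent of $x_0$. Given $x_t$, the observation is independent of the past. The learner knows $R$ and a finite class $\mathcal F$ of maps from observations to $\mathbb R^d$. It does not know $A$, $B$, $Q$, $q$, or the laws of $x_0$ and $w_t$.

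During training, the learner runs trajectories from fresh initial states and sees their observations and costs. It then returns a possibly randomized policy, which may use memory but sees only observations. The policy is evaluated by
$$
J_T(\pi)=\mathbb E_\pi\Big[\frac1T\sum_{t=1}^T c_t\Big].
$$
The benchmark $\pi_\infty$ is the optimal infinite-horizon regulator $u_t=Kx_t$. Here $K=-(R+B^\top PB)^{-1}B^\top PA$, and $P$ is the positive definite solution of the discrete algebraic Riccati equation.

### 3.2 Recovering from Decoding Errors

Suppose that the system is controllable in $k$ steps, and let $C=[A^{k-1}B\ \cdots\ B]$. A block $a\in\mathbb R^{kl}$ of $k$ inputs moves the state from $x$ to $A^kx+Ca$, plus noise. If $a$ is uniform on a cube much larger than $x$, the law of the new state hardly depends on $x$. A decoder that is accurate under this one law can therefore be used starting from *every* moderately sized $x$.

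The decoder still fails occasionally, and a failure makes the state larger. We respond with larger inputs and more repetitions, so that failure probabilities fall faster than costs rise.

**Theorem 1 (informal).** *For a controllable system, stable or not, with any sub-exponential noise, $\tilde O(\log|\mathcal F|/\epsilon+\log^2|\mathcal F|)$ trajectories suffice to learn a policy whose long-run expected average cost is within $\epsilon$ of optimal. The hidden factor is polynomial in the system parameters.*

### 3.3 The Role of the Growth Condition

The RichLQR model assumes that no decoder in $\mathcal F$ overstates the size of the state by more than a factor $L$. The largest reported norm is then a rough measurement of the true norm. Our second result shows that some such assumption is needed.

**Theorem 2 (informal).** *Without the growth condition, there is a class with $\log|\mathcal F|=O(d^2)$ for which getting within a factor two of the optimal cost takes $e^{\Omega(d)}$ samples. This holds for the known system $A=2I$, $B=I$ with Gaussian noise.*

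## 4 Learning an Unstable Regulator

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $M^+$ for the pseudoinverse. For measures, $\mu\le6\mu'$ means that the inequality holds on every event.

### 4.1 Sample Complexity

The learner knows numbers $\kappa\ge2$, $L\ge1$ and $k$ for which the following assumptions hold.

**Assumption 1 (Realizability).** Some $f_\star\in\mathcal F$ satisfies $f_\star(y)=x$ whenever $y$ is emitted from $x$.

**Assumption 2 (Growth).** Every $f\in\mathcal F$ and every emitted $y$ satisfy $|f(y)|\le L\max\{1,|f_\star(y)|\}$.

These are the assumptions that Mhammedi et al. place on $\mathcal F$. They impose no continuity on the decoders or on $q$.

**Assumption 3 (Controllability).** The $d$-th singular value of $C$ is at least $1/\kappa$.

**Assumption 4 (Bounded Parameters).** We have $\|B\|\le\kappa$, $\|A^j\|\le\kappa$ for $j\le k$, and $I\preceq Q,R\preceq\kappa I$. Moreover, $\mathbb E e^{|x_0|/\kappa}\le2$ and $\mathbb E e^{|w_t|/\kappa}\le2$.

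The spectral radius of $A$ may exceed one. The noise may be discrete or degenerate.

Let $\Gamma=\kappa Ldlk$. We write $a\lesssim b$ if $a\le\Gamma^cb$ for an absolute constant $c$.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let $\epsilon,\delta\in(0,1)$. There are an absolute constant $c$ and an algorithm that uses*
$$
n\lesssim\log^c(e/\epsilon)\Big(\frac{\log(2|\mathcal F|/\delta)}{\epsilon}+\log^2(2|\mathcal F|/\delta)\Big)
$$
*trajectories, each of length $\lesssim\epsilon^{-1}\log^c(e/\epsilon)$, with the following guarantee. With probability at least $1-\delta$ over training, its policy $\hat\pi$ satisfies*
$$
J_T(\hat\pi)\le J_T(\pi_\infty)+\epsilon+\sqrt{\epsilon/T}\qquad\text{for all }T\ge1 .
$$

Running the algorithm with accuracy $\epsilon^2/4$ gives an $\epsilon$-optimal policy at all horizons simultaneously. Even for stable systems, this replaces the earlier factor $T^4/\epsilon^6$ by $1/\epsilon^2$.

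The theorem is a statistical one. Unlike the earlier algorithm, ours enumerates $\mathcal F$, and our polynomial in $\Gamma$ has a large degree that we have not optimized. We also use the fact that training inputs are unconstrained. For a fixed horizon $T$, their norm need not exceed $\exp(\mathrm{poly}(\Gamma)\,T)$ (Remark 1 in Appendix A.4). For the guarantee at all horizons, it can be exponential in the size of the policy class $\Pi$ defined below.

### 4.2 Decoding via Probes

We first identify the system from the costs of large inputs.

**Lemma 1.** *For any $\eta>0$, at most $(k+1)^2l^2$ trajectories suffice to compute $\hat A,\hat B$ with the following property. With probability $1-\delta/3$, there is an orthogonal $O$ such that $\|\hat A-A\|,\|\hat B-B\|\le\eta$ in the coordinates $O^\top Q^{1/2}x$.*

From now on we use these coordinates. Thus $Q=I$, and Assumptions 3 and 4 hold with $\kappa^2$ in place of $\kappa$. The state is $M_\star f_\star(y)$, where $\|M_\star\|\le\sqrt\kappa$ and $\|M_\star^{-1}\|\le1$. A hat on a matrix denotes its plug-in estimate from $\hat A,\hat B$.

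Define the *size estimate* $s(y)=\max\{1,\sqrt\kappa\max_{f\in\mathcal F}|f(y)|\}$. Assumptions 1 and 2 give
$$
\max\{1,|x|\}\le s(y)\lesssim\max\{1,|x|\}.\tag{1}
$$

A *probe of scale $\sigma$* is an input block drawn uniformly from $[-\sigma,\sigma]^{kl}$. A *wide probe* uses the same cube enlarged by the factor $1+1/(kl)$. Let $\mu_\sigma$ be the law of $x_k$ when a wide probe is applied at time zero.

**Lemma 2.** *There is $\Gamma_1\lesssim1$ such that, for every state $x$ with $\sigma\ge\Gamma_1\max\{1,|x|\}$, the state reached from $x$ by a probe of scale $\sigma$ has law at most $6\mu_\sigma$.*

To train an inverse model at scale $\sigma$, we collect pairs $(a,y_k)$ from wide probes and solve
$$
\min_{f\in\mathcal F,\ M\in\mathbb R^{d\times d}}\ \#\big\{\text{samples with }\|Mf(y_k)-\hat Ca\|_\infty>b_0\big\}.\tag{2}
$$
Let $g_\sigma=Mf$ be a minimizer. Put $\lambda=\kappa^4$ and $p=\lambda^{-240}/24$.

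**Lemma 3.** *There are $b_0,b\lesssim1$, independent of $\sigma$, with the following property. Suppose $|(\hat C-C)a|\le1$ for all wide probes $a$ of scale $\sigma$. Then $\lesssim\log(2|\mathcal F|/\delta')$ samples ensure, with probability $1-\delta'$, that*
$$
\Pr_{x\sim\mu_\sigma,\ y\sim q(\cdot\mid x)}\big(|g_\sigma(y)-x|>b\big)\le p .
$$

### 4.3 The Policy

Let $S=-C^+A^k$. The input block $Sv$ takes the state $x$ to $A^k(x-v)$, plus noise. To *cancel $v$* means to play $\hat Sv$.

The policy has parameters $h,r_0,\Lambda,H,X$, which are specified in the appendix. Put $\alpha=1/(48H)$ and $\sigma_0=r_0^2$.

Let $\Pi$ consist of the maps $y\mapsto Gf(y)$ with $f\in\mathcal F$. Here $G$ ranges over an $(\alpha/X)$-net of an operator-norm ball of radius $\lesssim1$ that contains $KM_\star$. Every $\pi\in\Pi$ satisfies $|\pi(y)|\lesssim s(y)$, and some $\pi^\circ\in\Pi$ satisfies
$$
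\pi^\circ(y)=K^\circ x,\qquad\|K^\circ-K\|\le\alpha/X .\tag{3}
$$
Define radii $r_j=r_{j-1}^{9/8}$, and let $J\ge1$ be minimal with $r_J\ge\Lambda^{|\Pi|}$. For $1\le j\le J$, put $\rho_j=r_{j-1}^{1/8}$ and $\sigma_j=\rho_j^{12}$, and train $g_{\sigma_j}$. Section 4.4 supplies predictors $\pi_1,\dots,\pi_{n'}$ in the convex hull of $\Pi$.

The policy $\hat\pi$ cycles through three modes, beginning with the first.

1. **Track.** Draw one predictor $\pi_i$ uniformly. Play $\pi_i(y)$ until $s(y)>X$ or $H$ steps have elapsed.
2. **Recover.** While $s(y)>r_0$, run one of the following blocks to completion.
   - *Probing block*, if $r_{j-1}<s(y)\le r_j$ for some $j\le J$. Let $m=\lfloor\log_\lambda\rho_j\rfloor$. In each round $i=0,\dots,m-1$, play a probe $a_i$ of scale $\sigma_j$, read the resulting observation $y$, record
   $$\xi_i=\hat A^{(2(m-i)-1)k}\big(g_{\sigma_j}(y)-\hat Ca_i\big),$$
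   and cancel $\hat Ca_i$. After the last round, take the coordinatewise median of the $\xi_i$, project it onto the ball of radius $\rho_j^{11}$, and cancel it.
   - *Search block*, if $s(y)>r_J$. Keep a pointer into a cyclic ordering of $\Pi$, and play the indicated map for $h$ steps. Advance the pointer unless the size estimate has fallen to at most half its initial value.
3. **Restart.** Play a probe of scale $\sigma_0$ and return to tracking.

A restart is an ordinary sequence of inputs. By Lemma 2, it makes every later tracking phase begin in a distribution covered by training.

Write $e_t=u_t-Kx_t$. We call the sum of $|e_t|^2$ over a period its *deviation*.

**Lemma 4.** *Suppose the conclusions of Lemmas 1 and 3 hold, the latter at scales $\sigma_1,\dots,\sigma_J$. Conditionally on any history at which recovery begins with size estimate $s$, recovery ends almost surely and its expected deviation is at most $2s^5$.*

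Each $\xi_i$ is a forecast of the state after the last round. The median fails with probability exponentially small in $m$, which outweighs the growth of the state during $m$ rounds. The search can be extremely expensive, but it is needed only beyond $r_J$. Since the radii grow doubly exponentially, $J\lesssim\log(2|\Pi|)$ trained scales make this rare enough.

### 4.4 Learning the Tracking Predictors

Costs provide noisy labels for the optimal input. From a state $x$ with $|x|\le X$, play a uniformly random block $a\in\{\pm1\}^{kl}$, and let $x^{+j}$ be the state $j$ steps later. Since $R$ is known, the costs reveal $|x^{+j}|^2$. Appendix A.3 gives explicit matrices $D_j$ such that $\frac12\sum_{j=1}^kD_ja|x^{+j}|^2$ has mean $Kx$. Our label $Z$ is the plug-in version of this vector, projected onto a ball of radius $U\lesssim X^2$.

Let $\nu$ be the equal mixture of the law of $x_0$ and $\mu_{\sigma_0}$. In training round $i=1,\dots,n'$, we do the following.

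1. Let $\pi_i$ be the average of $\Pi$ with weights proportional to $\exp\big(-\sum_{i'<i}\ell_{i'}(\pi)/(8U^2)\big)$.
2. Draw $t\in\{0,\dots,H-1\}$ with probability proportional to $1/(t+1)$. Start from $\nu$ and track with $\pi_i$ up to time $t$ of the phase.
3. If all size estimates through time $t$ are at most $X$, obtain a label $Z$ and set $\ell_i(\pi)=|\pi(y_t)-Z|^2$. Otherwise set $\ell_i=0$.

**Lemma 5.** *Suppose the conclusion of Lemma 1 holds. Consider a tracking phase started from $\nu$ with a uniformly drawn $\pi_i$, and let $\tau\le H$ be its length. For some $n'\lesssim X^4H\log H\cdot\log(3|\Pi|/\delta)$, with probability $1-\delta/3$ over training,*
$$
\mathbb E_\nu\sum_{t<\tau}\frac{|e_t|^2}{t+1}\le\alpha .
$$

A phase ends early only after a large tracking error or a large disturbance. Lemma 5 therefore makes recoveries rare, and Lemma 4 bounds the cost of each one. Together they give Theorem 3.

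### 4.5 Necessity of the Growth Condition

**Theorem 4.** *Let $d$ be sufficiently large and $T=6000d$. Let $A=2I_d$, $B=Q=R=I_d$, and $x_0,w_t\sim N(0,I_d)$, so that $J_T(\pi_\infty)<5d$. There are a class $\mathcal F$ with $\log|\mathcal F|=O(d^2)$ and a family of observation kernels satisfying Assumption 1 with the following property. Every learner that observes at most $e^{d/10}$ time steps in total returns, for some kernel in the family, a policy with $J_T>10d$ with probability at least $4/5$.*

Assumptions 3 and 4 hold here with $k=1$ and $\kappa=O(\sqrt d)$. The construction satisfies Assumption 2 with $L=e^{O(d)}$, so the polynomial dependence on $L$ in Theorem 3 cannot be made polylogarithmic.

The construction hides a chain of balls along a secret direction. Training never finds the chain. Once the noise pushes the state into it, the state doubles at each step while the observations look normal. The true decoder reports the divergence, but false decoders report similar divergences all the time.

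## 5 Conclusion and Future Work

Neither open-loop stability nor Gaussian noise is needed to learn a regulator from rich observations. Random inputs turn a decoder that is accurate on average into a way of recovering from any state, and finitely many samples then control the expected cost at every horizon.

Several questions remain. How large must the training inputs be? Can the guarantee at all horizons be obtained with only a least-squares oracle for $\mathcal F$? Finally, our repeated probes rely on fresh observation noise. What is possible when a rare distractor persists for a whole trajectory?

## A Deferred Proofs from Section 4

We first record some facts about the optimal regulator. The optimal noiseless cost from $x$ is $x^\top Px$, and the input block $Sx$ reaches zero at cost $\lesssim|x|^2$. Hence $P\succeq I$ and $\|P\|,\|K\|\lesssim1$.

The Riccati equation gives $(A+BK)^\top P(A+BK)\preceq P-I$. By (3), once $X$ exceeds a suitable power of $\Gamma$, the same inequality holds for $K^\circ$ with $I/2$ in place of $I$. Therefore
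$$
\|(A+BK')^t\|\le\|P\|^{1/2}\Big(1-\frac1{2\|P\|}\Big)^{t/2}\qquad\text{for }K'\in\{K,K^\circ\}.\tag{4}
$$

The parameters are fixed in the following order.

1. Section A.2 chooses $h,r_0\lesssim1$ and $\Lambda\ge2$ with $\log\Lambda\lesssim1$. They depend only on $\Gamma$, and $r_0\ge\Gamma_1$.
2. Section A.4 chooses $H\ge100$. By the exponential tails in Assumption 4, there is $1\le W\lesssim\log H$ such that
$$
\mathbb E\big[|w|^5\mathbf 1\{|w|>W\}\big]\le\alpha/(k+2)\qquad\text{for }w=x_0\text{ and }w=w_t .\tag{5}
$$
3. We set $X=\Gamma_2(\sigma_0+W)$ and $U=\Gamma_3X^2$ for sufficiently large $\Gamma_2,\Gamma_3\lesssim1$. Then $X\lesssim\log H$. This determines $\Pi$ and $J$, with $J\lesssim\log(2|\Pi|)\lesssim\log(|\mathcal F|H)$.
4. We choose the accuracy $\eta$ in Lemma 1 last.

The algorithm uses finitely many plug-in matrices. Each is continuous in $(A,B,R)$ near the compact set of admissible systems. For $P$, this is the standard continuity of the Riccati solution at a controllable pair with positive definite costs (see Mania et al., 2019). We can therefore take $\eta$ so small that $\|\hat C\|,\|\hat S\|,\|\hat D_j\|\lesssim1$ and the following hold.

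- We have $|(\hat C-C)a|\le1$ for every probe or wide probe that is used.
- We have $|C(\hat S-S)v|\le1$ for every vector $v$ that can be cancelled.
- We have $\|\hat A^t-A^t\|\le1/\sigma_J$ for every power used in a forecast.
- We have $\big\|\sum_j(\hat D_j-D_j)C_j^\top A^j\big\|\le\alpha/X$, with $C_j$ as in Section A.3.

This choice does not affect the number of trajectories.

### A.1 Identification and Inverse Models

**Proof of Lemma 1.** Work in the coordinates $Q^{1/2}x$, and let $C_+=[A^kB\ \cdots\ B]$. Play the $k+1$ inputs $\sigma a$, followed by zero, where $a$ is a standard basis vector or a sum of two distinct ones. Then
$$
\sqrt{c_{k+1}}=|\sigma C_+a+z|,\qquad\mathbb E|z|\lesssim1 .
$$
By Markov's inequality, with probability $1-\delta/3$ all the vectors $z$ have norm $\lesssim1/\delta$. For large enough $\sigma$, polarization therefore gives a symmetric estimate of $C_+^\top C_+$ within any prescribed operator-norm error $\eta'$.

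Since $C_+=[AC\ \ B]=[A^kB\ \ C]$, this includes estimates $G_0,G_1,G_2$ of $C^\top C$, $C^\top AC$ and $C^\top B$. For small $\eta'$, the $d$-th eigenvalue of $G_0$ is at least $1/(2\kappa^2)$.

Let the columns of $Y$ be the top $d$ orthonormal eigenvectors of $G_0$, each divided by the square root of its eigenvalue. Then $\|Y\|\lesssim1$ and $Y^\top G_0Y=I$. The square matrix $CY$ thus satisfies $\|(CY)^\top CY-I\|\lesssim\eta'$, so its orthogonal polar factor $O$ satisfies $\|CY-O\|\lesssim\eta'$.

Set $\hat A=Y^\top G_1Y$ and $\hat B=Y^\top G_2$. These are within $\lesssim\eta'$ of $O^\top AO$ and $O^\top B$. Taking $\eta'$ small proves the lemma. ∎

**Proof of Lemma 2.** With probability at least $1/2$, we have $|x_0|\le2\kappa^2$. Fix such an $x_0$, and put $v=C^+A^k(x-x_0)$. Since $C$ has full row rank,
$$
A^kx+Ca=A^kx_0+C(a+v).
$$
For suitable $\Gamma_1\lesssim1$, we have $\|v\|_\infty\le\sigma/(kl)$. If $a$ is a probe, then $a+v$ is uniform on a subcube of the wide cube. Its law is at most $(1+1/(kl))^{kl}\le e$ times that of a wide probe.

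The accumulated disturbance has the same law in both experiments and is independent of the inputs. So the law of the state reached from $x$ is at most $e$ times the law of the training state $x_k$ conditional on $x_0$. Averaging over the eligible $x_0$ gives the factor $2e<6$. ∎

**Proof of Lemma 3.** The difference $x_k-\hat Ca$ has expected norm $\lesssim1$, uniformly in $\sigma$. Since $1/p\lesssim1$, Markov's inequality gives $b_0\lesssim1$ with $\Pr(|x_k-\hat Ca|>b_0)\le p/4$. Thus $(f_\star,M_\star)$ has population error at most $p/4$ in (2).

We use the uniform convergence theorem for VC classes (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). For a class of events of VC dimension $v$, a sample of size $O((v+\log(1/\delta''))/p^2)$ estimates all their probabilities within $p/4$, with probability $1-\delta''$.

For fixed $f$, the error event in (2) is a union of $2d$ halfspaces in the variable $(f(y_k),\hat Ca)\in\mathbb R^{2d}$. Such unions have VC dimension $O(d^2\log(2d))$. Apply the theorem with $\delta''=\delta'/|\mathcal F|$ and take a union bound over $f$. The minimizer then has population error at most $3p/4$. The triangle inequality proves the claim with $b=(1+\sqrt d)b_0$. ∎

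### A.2 The Cost of Recovery

**Proof of Lemma 4.** At the start of a block, let $s$ be the size estimate. Let $D\in\{0,\dots,|\Pi|-1\}$ be the number of advances needed to bring the pointer to $\pi^\circ$. Define
$$
V=\begin{cases}s^4,&s\le r_J,\\ \Lambda^{D+1}s^4,&s>r_J.\end{cases}
$$
Since $r_J\ge\Lambda^{|\Pi|}$, we always have $1\le V\le s^5$. Let $s'$ and $V'$ denote the values at the end of the block. We will show that, conditionally on the history at its start,
$$
\mathbb EV'\le V/2,\qquad\mathbb E[\text{deviation of the block}]\le V.\tag{6}
$$
Summing over blocks bounds both the expected number of blocks and the expected deviation by twice the initial value of $V$. This proves the lemma.

Let $\omega$ be the length of the block plus the sum of the norms of its disturbances. By Minkowski's inequality, $\mathbb E\omega^q\lesssim(\text{length})^q$ for $1\le q\le60$. The hidden factors below do not depend on $r_0$.

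*Probing blocks.* Write $\rho=\rho_j$, so that $\rho^8<s\le\rho^9$ and $V>\rho^{32}$. Since $\rho\ge r_0^{1/8}$, the choice of $r_0$ lets us assume that $\rho$ exceeds any fixed power of $\Gamma$. In particular, $\frac12\log_\lambda\rho\le m\le\log_\lambda\rho$. The block has length $(2m+1)k$, so $\mathbb E\omega^{60}\lesssim\rho$.

Let $x^{(i)}$ be the state after $i$ rounds. Let $z_i$ be the state at the reading in round $i$, minus $\hat Ca_i$. Then
$$
z_i=A^kx^{(i)}+\zeta_i,\qquad x^{(i+1)}=A^kz_i+\zeta_i',\qquad\sum_i(|\zeta_i|+|\zeta'_i|)\lesssim\omega,\tag{7}
$$
where $\zeta_i,\zeta'_i$ collect the disturbances and plug-in errors. For $t\le2m$, we have $\|A^{tk}\|\le\lambda^m\le\rho$. Consequently,
$$
|x^{(i)}|,\ |z_i|\lesssim\rho(\rho^9+\omega).\tag{8}
$$
The probes have norm $\lesssim\rho^{12}$, and the last cancelled vector has norm at most $\rho^{11}$. Hence all states and inputs in the block have norm $\lesssim\rho^{12}\omega$. The expected deviation is therefore $\lesssim\rho^{24}\mathbb E\omega^3\lesssim\rho^{25}$. By (1) and (8), we also always have $s'\lesssim\rho^{11}\omega$.

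Call round $i$ *bad* if $|x^{(i)}|\le\rho^{11}$ and $g_{\sigma_j}$ errs by more than $b$ at its reading. Since $\sigma_j=\rho^{12}\ge\Gamma_1\rho^{11}$, Lemmas 2 and 3 show that each round is bad with probability at most $6p$, given its past. A union bound over sets of rounds gives
$$
\Pr(\text{at least }m/2\text{ rounds are bad})\le2^m(6p)^{m/2}=\lambda^{-120m}\le\rho^{-60}.
$$
There are three cases.

- Suppose $\omega\le\rho$ and fewer than $m/2$ rounds are bad. By (8), all $|x^{(i)}|$ and $|z_i|$ are at most $\rho^{11}$. In each round that is not bad, $g_{\sigma_j}(y)-\hat Ca_i$ is therefore within $b$ of $z_i$ and has norm at most $\sigma_J$. Iterating (7) gives $|\xi_i-x^{(m)}|\lesssim\rho(b+\omega)+1\lesssim\rho^2$. Since these rounds form a strict majority, the median also has error $\lesssim\rho^2$. Projection onto a ball containing $x^{(m)}$ does not increase the error. After cancellation, $s'\lesssim\rho^2$.
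- Suppose $\omega\le\rho$ and at least $m/2$ rounds are bad. Then $(s')^5\lesssim\rho^{60}$, and this case has probability at most $\rho^{-60}$.
- Suppose $\omega>\rho$. Then $(s')^5\lesssim\omega^{60}$.

It follows that $\mathbb EV'\le\mathbb E(s')^5\lesssim\rho^{10}+1+\rho$. Since $V>\rho^{32}$, both parts of (6) hold for a sufficiently large $r_0\lesssim1$.

*Search blocks.* If the pointer is at $\pi^\circ$, then (1) and (4) allow us to choose $h\lesssim1$ such that
$$
s'\le s/4+\Gamma_4\omega\qquad\text{for some }\Gamma_4\lesssim1.\tag{9}
$$
Every candidate plays inputs of norm $\lesssim1+|x_t|$. So, whichever candidate is used, all states, inputs and size estimates in the block are at most $\Lambda_1s\omega$, where $\log\Lambda_1\lesssim1$. The expected deviation is $\lesssim\Lambda_1^2s^2$.

Choose $\Lambda$ large enough that this expected deviation is at most $\Lambda s^2$ and that $\Lambda\ge4\Lambda_1^4\mathbb E\omega^4$. This is possible with $\log\Lambda\lesssim1$. The second part of (6) follows. For the first part, there are again three cases.

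- If $s'\le s/2$, the pointer stays fixed and $V'\le V/16$.
- If $s'>s/2$ and $D\ge1$, then $D$ decreases by one. Hence $V'\le V(\Lambda_1\omega)^4/\Lambda$, which contributes at most $V/4$ in expectation.
- If $s'>s/2$ and $D=0$, then (9) gives $s'\le2\Gamma_4\omega$. Hence $V'\le(s')^5\lesssim\omega^5$. This contributes $\lesssim1$ in expectation, which is at most $V/4$ for sufficiently large $r_0\lesssim1$.

The initial value of $D$ allows only one of the last two cases. Thus $\mathbb EV'\le V/16+V/4\le V/2$. ∎

### A.3 The Tracking Predictors

**Proof of Lemma 5.** We first construct the labels. Let $C_j=[A^{j-1}B\ \cdots\ B\ \ 0\ \cdots\ 0]\in\mathbb R^{d\times kl}$, so that $C_k=C$. The state $x^{+j}$ equals $A^jx+C_ja$ plus mean-zero noise independent of $a$. The first and third moments of $a$ vanish, and $\mathbb Eaa^\top=I$. Hence
$$
\tfrac12\mathbb E\big[a|x^{+j}|^2\big]=C_j^\top A^jx.\tag{10}
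$$
Put $P_j=I$ for $j<k$ and $P_k=P$. By the Bellman equation, $Kx$ is the first input of the minimizer of
$$
a^\top(I_k\otimes R)a+\sum_{j=1}^k(A^jx+C_ja)^\top P_j(A^jx+C_ja).
$$
Let $\Sigma=I_k\otimes R+\sum_jC_j^\top P_jC_j\succeq I$, and let $E$ extract the first $l$ coordinates. Then $K=-E\Sigma^{-1}\sum_jC_j^\top P_jA^j$. Define
$$
D_j=-E\Sigma^{-1}\quad(j<k),\qquad D_k=-E\Sigma^{-1}C^\top P(C^\top)^+ .
$$
These matrices have norm $\lesssim1$. Since $(C^\top)^+C^\top=I$, they satisfy $K=\sum_jD_jC_j^\top A^j$. By (10) and the choice of $\eta$, the unprojected label has mean within $\alpha$ of $Kx$.

Let $\bar w$ be the largest disturbance norm during the $k$ labelling steps. The unprojected label has norm $\lesssim X^2+\bar w^2$. For large $\Gamma_3$, the projection acts only if $\bar w>X$. By (5), it changes the mean by
$$
\lesssim\mathbb E[\bar w^2\mathbf 1\{\bar w>X\}]\le\alpha/X^3,
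$$
so the change is at most $\alpha$ for large $\Gamma_2$. Together with (3), this gives
$$
\big|\mathbb E[Z\mid\text{history through }y_t]-\pi^\circ(y_t)\big|\le3\alpha.\tag{11}
$$

We now analyze the regression. On labelled rounds, all predictions and labels lie in the ball of radius $U$. On this ball, $v\mapsto\exp(-|v-Z|^2/(8U^2))$ is concave. If $e^{-\beta\ell}$ is concave in the prediction, the exponentially weighted average with rate $\beta$ has cumulative loss at most $\beta^{-1}\log|\Pi|$ above that of any member of $\Pi$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). With $\Delta_i=\ell_i(\pi_i)-\ell_i(\pi^\circ)$, we get
$$
\sum_i\Delta_i\le8U^2\log|\Pi|.
$$
Let $\mathbb E_i$ denote expectation given the earlier rounds, and put $m_i=\mathbb E_i[|\pi_i(y_t)-\pi^\circ(y_t)|^2\mathbf 1\{t<\tau\}]$. Expanding the squares and using (11) gives
$$
\mathbb E_i\Delta_i\ge m_i-6\alpha\sqrt{m_i}\ge\frac{m_i}2-18\alpha^2,\qquad\mathbb E_i\Delta_i^2\le16U^2m_i,\qquad|\Delta_i|\le8U^2 .
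$$
Take $\gamma=1/(64U^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$
\mathbb E_ie^{-\gamma\Delta_i}\le\exp(-\gamma m_i/4+18\gamma\alpha^2).
$$
Thus $\exp\big(\gamma\sum_i(m_i/4-18\alpha^2-\Delta_i)\big)$ has mean at most one. By Markov's inequality, with probability $1-\delta/3$,
$$
\bar m:=\frac1{n'}\sum_im_i\le72\alpha^2+\frac{256U^2\log(3|\Pi|/\delta)}{n'} .
$$
The normalizing constant for the choice of $t$ is at most $1+\log H$. Using (3) once more,
$$
\mathbb E_\nu\sum_{t<\tau}\frac{|e_t|^2}{t+1}\le(1+\log H)(2\bar m+2\alpha^2).
$$
For $H\ge100$, we have $146\alpha^2(1+\log H)\le\alpha/2$. The claim follows with $n'=\lceil1024(1+\log H)U^2\log(3|\Pi|/\delta)/\alpha\rceil$. ∎

### A.4 Proof of Theorem 3

Apply Lemma 3 at each of the $J$ scales with $\delta'=\delta/(3J)$. With probability $1-\delta$, the conclusions of Lemmas 1, 3 and 5 all hold. Fix such a training outcome.

*One phase.* Start a tracking phase from $\nu$, and let $T'\ge1$ be an integer. Lemma 5 gives
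$$
\mathbb E_\nu\sum_{t<\min(\tau,T')}|e_t|^2\le\alpha T'.\tag{12}
$$
Let $\Omega$ be the largest norm among the initial state and disturbances used to sample from $\nu$, and the next $T'$ disturbances. There are at most $(k+2)T'$ of these vectors. By (5), both $\Pr(\Omega>W)$ and $\mathbb E[\Omega^5\mathbf 1\{\Omega>W\}]$ are at most $\alpha T'$.

Suppose that $\tau<T'\le H$, that $\Omega\le W$, and that $|e_t|\le1$ for all $t<\tau$. The phase starts at a state of norm $\lesssim\sigma_0+W$ and follows
$$
x_{t+1}=(A+BK)x_t+Be_t+w_t .
$$
By (1) and (4), $s(y_\tau)\lesssim\sigma_0+W$. For large $\Gamma_2$, this gives $s(y_\tau)\le X$, contradicting $\tau<H$. Markov's inequality and (12) therefore yield
$$
\Pr{}_\nu(\tau<T')\le2\alpha T'\qquad\text{for }T'\le H.\tag{13}
$$
For $T'>H$, the probability is trivially at most $48\alpha T'$.

On the event $\tau<T'$, we have $s(y_\tau)\lesssim X+\Omega$. Indeed, either $\tau=0$, or the preceding state and input have norm $\lesssim X$. Hence
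$$
\mathbb E_\nu\Big[\sum_{t<\min(\tau,T')}|e_t|^2+2s(y_\tau)^5\mathbf 1\{\tau<T'\}\Big]\lesssim X^5\alpha T'.\tag{14}
$$
By Lemma 4, the second term accounts for the entire recovery that follows the phase, if it begins before time $T'$.

*The whole trajectory.* The first phase starts from a law at most $2\nu$. By (14) with $T'=T+1$, this phase and its recovery contribute $\lesssim X^5\alpha T$ to the expected deviation on $[0,T]$.

Every restart begins at a state of norm at most $r_0$. By Lemma 2, conditionally on the history, the next phase starts from a law at most $6\mu_{\sigma_0}\le12\nu$. This has two consequences.

- By (13), that phase lasts the full $H$ steps with conditional probability at least $1-24\alpha H=1/2$.
- The restart itself has expected deviation $\lesssim\sigma_0^2$. By (14) with $T'=H+1$, the restart, the phase and the following recovery together have conditional expected deviation $\lesssim X^5$.

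Let $N_T$ be the number of restarts that begin by time $T$. At most $T/H+1$ of them are followed by a full phase, and there are none unless the first phase ends by time $T$. Thus
$$
\mathbb EN_T\le2(T/H+1)\Pr(\text{the first phase ends by time }T)\le192\alpha T.
$$
The last step uses (13) when $T<H$, and bounds the probability by one otherwise. With $\epsilon_1=(\log H)^5/H$, we conclude that
$$
\mathbb E\sum_{t=0}^T|e_t|^2\lesssim X^5\alpha T\lesssim\epsilon_1T\qquad\text{for all }T\ge1.\tag{15}
$$

*From deviation to cost.* Let $x_t^\star$ be the trajectory of $\pi_\infty$ with the same initial state and disturbances. Then
$$
x_t-x_t^\star=\sum_{i<t}(A+BK)^{t-1-i}Be_i .
$$
For $t\le T+1$, (4) and (15) give $\mathbb E|x_t-x^\star_t|^2\lesssim\epsilon_1T$ and $\mathbb E|x_t^\star|^2\lesssim1$. By Cauchy–Schwarz,
$$
\big|\mathbb E\,x_t^\top Px_t-\mathbb E\,x_t^{\star\top}Px^\star_t\big|\lesssim\epsilon_1T+\sqrt{\epsilon_1T}.
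$$
The Riccati equation and the zero mean of $w_t$ imply
$$
\mathbb Ec_t=\mathbb E\big[x_t^\top Px_t-x_{t+1}^\top Px_{t+1}+w_t^\top Pw_t+e_t^\top(R+B^\top PB)e_t\big].
$$
Sum over $t=1,\dots,T$, and subtract the same identity for $\pi_\infty$. This gives
$$
J_T(\hat\pi)-J_T(\pi_\infty)\lesssim\epsilon_1+\sqrt{\epsilon_1/T}.
$$
A suitable $H\lesssim\epsilon^{-1}\log^5(e/\epsilon)$ makes the excess cost at most $\epsilon+\sqrt{\epsilon/T}$.

The number of trajectories is $\lesssim1+J\log(6J|\mathcal F|/\delta)+n'$, and each has length at most $H+2k+1$. Substituting the bounds on $J$, $n'$, $X$ and $\log|\Pi|$ completes the proof. ∎

**Remark 1 (a fixed horizon).** If only one horizon $T$ matters, two changes reduce the demands on training.

First, it suffices to have $r_J\ge\Lambda^{T+2}$. In the potential of Section A.2 at time $t$, replace $D$ by $\min\{D,(T+1-t)_+\}$. For blocks that begin by time $T$, the same cases prove (6). Then $\log\sigma_J\lesssim T$.

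Second, if $T+1<H$, we can cap phases and label times using $T+1$ in place of $H$, keeping $\alpha$ unchanged. The proof then uses (12)–(14) only with $T'=T+1$, and training trajectories have length at most $T+2k+2$.

### A.5 Proof of Theorem 4

For this system, $P=(2+\sqrt5)I$. Under $\pi_\infty$, the state covariance increases from $I$ to its stationary value. Hence $J_T(\pi_\infty)\le(2+\sqrt5)d<5d$. Below, $o(1)$ refers to $d\to\infty$.

*The instances.* Set
$$
m=3000d,\qquad p=e^{-d/8}/m,\qquad N=2^d\lceil p^{-m}\rceil ,
$$
so that $T=2m$ and $\log N=O(d^2)$. Let $\theta_1,\dots,\theta_N$ list each vector in $\{\pm d^{-1/2}\}^d$ equally often. Put $\beta_0=0$ and $\beta_j=40\cdot2^j\sqrt d$ for $1\le j\le m$. *Chain $i$* consists of the $m$ disjoint closed balls with centers $\beta_j\theta_i$ and radii $\beta_j/4$.

An observation is $y=(v,\chi_1,\dots,\chi_N)$, with $v\in\mathbb R^d$ and *tags* $\chi_i\in\{0,\dots,m\}$. The decoders are
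$$
f_i(y)=v+\beta_{\chi_i}\theta_i .
$$
A *random tag* equals each $j\ge1$ with probability $p$, and is zero otherwise.

In instance $i$, the state $x$ emits $\chi_i=j$ if it lies in the $j$-th ball of chain $i$, and $\chi_i=0$ if it lies outside the chain. It emits $v=x-\beta_{\chi_i}\theta_i$, and all other tags are independent random tags. Thus $f_i$ is exact. Every decoder has norm at most $|x|+2\beta_m$, so Assumption 2 holds with $L=e^{O(d)}$.

For comparison, define a *null instance* in which $v=x$ and all tags are independent random tags.

*Training does not reveal the instance.* In a null run, call $i$ *touched* once the state enters chain $i$ or the tag $\chi_i$ is nonzero. A run in instance $i$, including its costs, can be coupled to agree with the null run until $i$ is touched.

A point of chain $i$ is nonzero and satisfies $\langle x,\theta_i\rangle\ge|x|/2$. By Hoeffding's inequality, any point lies in at most a fraction $e^{-d/8}$ of the chains. The expected fraction of indices touched in $n$ steps is therefore at most
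$$
n(e^{-d/8}+mp)=2ne^{-d/8}.\tag{16}
$$
For uniform $i$ and $n\le e^{d/10}$, training in instance $i$ thus agrees with null training with probability $1-o(1)$. It suffices to prove that, for every fixed policy, the set
$$
\Theta=\{i:J_T\le10d\text{ in instance }i\}
$$
has size less than $N/10$. The average success probability is then at most $1/10+o(1)\le1/5$.

Suppose that $|\Theta|\ge N/10$. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the policy's run in the null instance and in instance $i$.

*The null run stays small.* By (16), some $i_0\in\Theta$ is touched by time $T$ with probability $o(1)$. In that instance, $\sum_{t=1}^T\mathbb E_{i_0}|x_t|^2\le20dm$. Averaging over $t_0\in\{0,\dots,m-1\}$ gives a time $t_0$ with
$$
\sum_{j=1}^m4^{-j}\,\mathbb E_{i_0}|x_{t_0+j}|^2\le7d.
$$
By Markov's inequality, the $\mathbb P_{i_0}$-probability that $|x_{t_0+j}|>\beta_j/4$ for some $1\le j\le m$ is at most $0.07$.

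Put $w=v_{t_0+1}-2v_{t_0}-u_{t_0}$, which is standard Gaussian under $\mathbb P_0$. By the coupling and another application of Markov's inequality, the event
$$
G=\{|v_{t_0+j}|\le\beta_j/4\text{ for }j=1,\dots,m\}\cap\{|w|\le4\sqrt d\}
$$
satisfies $\mathbb P_0(G)\ge1-0.07-1/16-o(1)\ge0.8$.

*Many decoders report a divergence.* Call $i$ *matching* if it is untouched through time $t_0$ and its tags at times $t_0+1,\dots,t_0+m$ are $1,\dots,m$.

By (16), with $\mathbb P_0$-probability $1-o(1)$, at least $N/20$ indices of $\Theta$ are untouched through time $t_0$. Given the history, each of them is matching independently with probability $p^m$. Since $Np^m\ge2^d$, Chebyshev's inequality shows that at least $Np^m/40$ indices of $\Theta$ are matching with probability $1-o(1)$.

Let $E_i=G\cap\{i\text{ is matching}\}$. Then $\sum_{i\in\Theta}\mathbb P_0(E_i)\ge Np^m/80$, so some $i\in\Theta$ satisfies
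$$
\mathbb P_0(E_i)\ge p^m/80.\tag{17}
$$

*The divergence can be real.* Regard $E_i$ as a set of observation and input sequences through time $t_0+m$, reading $v$ as the state in the definition of "untouched". In instance $i$, each such sequence is emitted by the latent path
$$
x_t=v_t\quad(t\le t_0),\qquad x_{t_0+j}=v_{t_0+j}+\beta_j\theta_i\quad(1\le j\le m).
$$
Indeed, this path avoids chain $i$ through time $t_0$ and then visits its balls in order.

Since $\beta_{j+1}=2\beta_j$ for $j\ge1$, this path has the same disturbances as the null path, except that $w$ becomes $w+\beta_1\theta_i$. The policy and the other tags contribute the same factors to both likelihoods. Tag $i$ contributes at most $p^m$ to the null likelihood, and is determined by the state in instance $i$. Therefore, on $E_i$,
$$
\frac{d\mathbb P_i}{d\mathbb P_0}\ge p^{-m}\exp\big(-\beta_1|w|-\beta_1^2/2\big)\ge p^{-m}e^{-3520d}.
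$$
By (17), $\mathbb P_i(E_i)\ge e^{-3520d}/80$. On this event, $|x_{t_0+m}|\ge\frac34\beta_m=30\cdot2^m\sqrt d$. Hence
$$
\mathbb E_i|x_{t_0+m}|^2\ge4^me^{-3520d}\ge e^{600d}>10dT .
$$
This contradicts $i\in\Theta$ and completes the proof. ∎
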